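# A Short Proof of the Finite-Sample Bound for Federated Nonlinear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the error bound of Tupe, Hartman, Varshney and Prakash for federated identification of linearly parameterized nonlinear systems, and give a short, self-contained proof. One averaging inequality, which follows from the inequalities of Markov and Jensen, controls both the Gram matrix and the noise. The proof uses no covering net, matrix concentration inequality, self-normalized martingale theorem or union bound over clients. It gives an explicit bound for every choice of small-ball constants, and the original inequality follows by decreasing those constants explicitly. The printed statement needs three clarifications, and we show by example that it is false without each of them.

## I. Introduction

System identification recovers the parameters of a dynamical system from its trajectories. When $M$ clients operate similar systems, a common model can draw on all of their data, at the price of a bias caused by their differences. Tupe, Hartman, Varshney and Prakash [1] quantify this trade-off for systems with real-analytic features. Suppose that client $i$ has parameter $\theta^{(i)*}\in\mathbb R^{n_x\times n_\phi}$ and records $N_i$ trajectories of length $T$, and put $N=T\sum_iN_i$. Their Theorem 1 states that, with probability at least $1-3\delta$, the least-squares estimate satisfies

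$$
\|\hat\theta-\theta^{(i)*}\|\le \frac{8\sigma_w}{s_\phi^2}\sqrt{\frac{n_x+n_\phi+\log(2M/\delta)}{N}}+\Big(\frac{b_\phi}{s_\phi^2}+\frac12\Big)\epsilon \tag{1}
$$

for all $i$. Here $\sigma_w$ is the noise level, $b_\phi$ bounds the squared norm of the features, $\epsilon$ measures heterogeneity, and $s_\phi$ belongs to a pair $(s_\phi,p_\phi)$ of small-ball constants.

In this paper, we prove (1) directly from the assumptions on the systems. Three points of the statement must be fixed first, since Section IV shows that it is false otherwise.

1. The estimate $\hat\theta$ minimizes the pooled squared error. This is the estimate used in the proof in [1], although the definition displayed there is the plain average of the local estimates.
2. A minimum sample size is required. In [1] it is stated in Proposition 1 and not repeated in the theorem.
3. Lemma 1 of [1] only asserts that a pair $(s_\phi,p_\phi)$ exists. The bound (1) holds for a suitable pair, and not for every pair. We also give the corrected bound that holds for every pair.

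We make the following contributions.

- **One probabilistic tool.** Both random matrices in the problem are handled by averaging over the same small balls. Each takes one paragraph.
- **Self-contained excitation.** The small-ball property, which [1] imports from [2], is proved here by minimizing one continuous function.
- **Explicit constants.** We obtain (1) with probability $1-2\delta$, under a condition on the total sample size only. The bound behind it has no $\log M$ term and depends on the small-ball probability $p$ through $p^{-1/2}$, up to a logarithm.

## II. Related Works

### A. System Identification

The martingale small-ball method is due to Simchowitz et al. [4], whose least-squares theorem combines a scalar lower-tail estimate with covering arguments. Musavi et al. [2] verify its hypothesis for analytic features. Their recent paper [3] gives a new proof of that fact, in five steps based on the Paley–Zygmund inequality. Our Lemma 1 keeps their idea that analyticity and compactness force excitation, and omits the moment comparison.

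The tutorial [5] presents the usual streamlined analysis. It bounds the Gram matrix with one net, and the noise with a second net and the self-normalized inequality of [6]. The work [7] treats vector outputs without a net, but in the Frobenius norm, where $n_xn_\phi$ replaces $n_x+n_\phi$. Matrix martingale inequalities [8] are another option. They rest on Lieb's concavity theorem and require a sample size linear in the conditioning parameter $\kappa$ defined below, which enters our condition logarithmically.

### B. PAC-Bayesian Methods

Our Lemma 2 is not new. It is the case of uniform distributions in the PAC-Bayesian inequality [9], [10]. Oliveira [11] applied that inequality to the smallest eigenvalue of a sample covariance matrix. Mourtada [12] combined it with a small-ball condition by averaging over spherical caps, and [13] adapted this approach to trajectories. Ziemann [14] averaged over ellipsoids to bound self-normalized martingales with scalar noise. Perturbing both arguments of a bilinear form is a device of [15], [16].

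The closest precedents for our two propositions are [12] and [14], respectively. Our simplification is that one family of Euclidean balls and one second-moment estimate serve for both, in the operator norm.

### C. Federated System Identification

Wang, Toso and Anderson [17] study linear systems, and [1] extends their framework to nonlinear features. We know of no other proof written for the latter result. The argument in [1] invokes [2, Theorem 1], [4, Proposition 2.5], a net, a matrix Bernstein inequality and union bounds over clients.

That argument also has gaps. It replaces $p_\phi$ by $1$ in a lower bound, and it passes from the net to the sphere without controlling the largest eigenvalue. It also treats the disturbances as centered and independent given all regressors, although later regressors depend on them. We use none of its intermediate results.

## III. Federated Nonlinear System Identification

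This section sets up the model, states the steps of the proof, and relates the estimate to the algorithm of [1].

### A. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $|B|$ for the volume of a set, and $\operatorname{avg}_B$ for the mean over it. Each trajectory of client $i\in[M]$ follows

$$
x_{t+1}=\theta^{(i)*}\phi(x_t,u_t)+w_t,\qquad t=0,\dots,T-1 .
$$

**Definition 1** (Semi-continuity). A distribution is semi-continuous if it is not concentrated on a Lebesgue null set. Equivalently, its absolutely continuous part is nonzero.

The assumptions are those of [1]. We spell out the linear independence and boundedness conditions that it inherits from [2].

- Assumption 1: The components of $\phi:\mathbb R^{n_x+n_u}\to\mathbb R^{n_\phi}$ are real-analytic and linearly independent.
- Assumption 2: Each client's disturbances are i.i.d., centered and semi-continuous, with covariance at least $\sigma_w^2I\succ0$ and $\|w_t\|_\infty\le w_{\max}$.
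- Assumption 3: Each client's inputs are i.i.d., centered and semi-continuous, with $\|u_t\|_\infty\le u_{\max}$.
- Assumption 4: Each system is locally input-to-state stable, on a region containing its initial states, inputs and disturbances.
- Assumption 5: $\|\theta^{(i)*}-\theta^{(j)*}\|\le\epsilon$ for all $i,j$.

Initial states are i.i.d. at each client, and may be deterministic. All initial states, inputs and disturbances are mutually independent. If $T=1$, we take the initial states to be semi-continuous, since nothing else can then excite the state.

Assumption 4 is used only to bound the states uniformly in time. By continuity, $\|\phi(x_t,u_t)\|^2\le b_\phi$ for some constant $b_\phi$.

Let $\sigma>0$ be a sub-Gaussian parameter of the disturbances:

$$
\mathbb E\,e^{h^\top w_t}\le e^{\sigma^2\|h\|^2/2}\quad\text{for all }h\in\mathbb R^{n_x}. \tag{2}
$$

By Hoeffding's lemma, $\sigma=\sqrt{n_x}\,w_{\max}$ always qualifies. In [1], $\sigma_w$ denotes both the constant in Assumption 2 and, in the proofs, the parameter $\sigma$. Our theorem holds with either meaning.

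List all $N$ samples one trajectory after another, each trajectory in time order. Sample $k$ reads $x_k^+=\theta_k\phi_k+w_k$, where $\theta_k$ is its client's parameter. Let $\mathcal F_k$ be generated by the first $k$ state–input pairs and the first $k-1$ disturbances, with $\mathcal F_0$ trivial. Then $w_k$ is independent of $\mathcal F_k$. Define

$$
\hat\theta\in\arg\min_\theta\sum_{k=1}^N\|x_k^+-\theta\phi_k\|^2,\qquad
G=\sum_{k=1}^N\phi_k\phi_k^\top,\qquad P=\sum_{k=1}^Nw_k\phi_k^\top .
$$

### B. Convergence Rate

We first quantify excitation.

**Definition 2** (Small-ball pair). Numbers $s>0$ and $p\in(0,1)$ form a small-ball pair if there are constants $p_k\ge0$ with $\sum_kp_k\ge pN$ such that

$$
\Pr\big(|v^\top\phi_k|\ge s\mid\mathcal F_{k-1}\big)\ge p_k\quad\text{a.s.} \tag{3}
$$

for every $k$ and every unit vector $v$.

The condition in Lemma 1 of [1] is the case $p_k\equiv p$. Letting $p_k$ vary accommodates deterministic initial states. Decreasing $s$ or $p_k$ preserves (3).

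**Lemma 1** (Excitation). *There is $s\in(0,\frac12]$, independent of $T$ and the $N_i$, such that (3) holds with $p_k=s$ for all samples taken at times $t\ge1$. It also holds at $t=0$ if the initial states are semi-continuous. In particular, $(s,s/2)$ is a small-ball pair.*

*Proof:* See Appendix A.

The next lemma turns a bound at each fixed point into a bound on all averages at once.

**Lemma 2** (Averaging). *Let $K$ be a compact Euclidean set of positive volume. Let $F$ be a random continuous function with $\mathbb E\,e^{F(z)}\le1$ for each $z\in K$. With probability at least $1-\delta$, every measurable $B\subseteq K$ of positive volume satisfies*

$$
\operatorname{avg}_BF\le\log\frac{|K|}{\delta|B|}.
$$

*Proof:* See Appendix B.

From now on, fix $\delta\in(0,1)$ and any small-ball pair $(s,p)$, and put

$$
\mu=ps^2,\qquad \kappa=\frac{b_\phi}{n_\phi\mu},\qquad \ell=\log(9\sqrt\kappa),\qquad L=n_\phi\ell+\log\frac1\delta .
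$$

Applying (3) to the coordinate vectors gives $n_\phi\mu N\le\mathbb E\operatorname{tr}G\le b_\phi N$, so $\kappa\ge1$.

For a unit vector $v\in\mathbb R^{n_\phi}$, let $B_v$ be the ball with center $v$ and radius $r=1/(8\sqrt\kappa)$. It lies in the shell $S=\{z:\frac78\le\|z\|\le\frac98\}$. We need two facts about these balls:

$$
\log\frac{|S|}{\delta|B_v|}\le L,\qquad
\operatorname{avg}_{z\in B_v}z^\top Gz\le v^\top Gv+\frac{\mu N}{64}. \tag{4}
$$

The first holds because $|S|/|B_v|\le(9/(8r))^{n_\phi}$. For the second, a uniform point of $B_v$ has mean $v$ and, by symmetry, covariance $cI$ with $c\le r^2/n_\phi$. Hence the average exceeds $v^\top Gv$ by $c\operatorname{tr}G\le r^2b_\phi N/n_\phi=\mu N/64$.

Averaging over $B_v$ bounds the Gram matrix from below.

**Proposition 1.** *If $N\ge4L/p$, then $G\succeq\frac14\mu NI$ with probability at least $1-\delta$.*

*Proof:* See Appendix C.

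The same balls show that the noise is small relative to the Gram matrix.

**Proposition 2.** *Let $R=4\sigma\sqrt{(n_x+L)/(\mu N)}$. With probability at least $1-\delta$,*

$$
\xi^\top Pv\le R\,v^\top Gv
$$

*for all unit vectors $\xi\in\mathbb R^{n_x}$ and $v\in\mathbb R^{n_\phi}$ such that $v^\top Gv\ge\frac14\mu N$.*

*Proof:* See Appendix D.

Testing the normal equations against the top singular vectors of the error now gives the main result.

**Theorem 1** (Finite-sample error). *Let Assumptions 1–5 hold, and let $(s,p)$ be any small-ball pair.*

*(a) If $N\ge4L/p$, then with probability at least $1-2\delta$ the estimate $\hat\theta$ is unique and*

$$
\|\hat\theta-\theta^{(i)*}\|\le4\sigma\sqrt{\frac{n_x+n_\phi\ell+\log(1/\delta)}{ps^2N}}+2\sqrt{\frac{b_\phi}{ps^2}}\;\epsilon\qquad\text{for all }i\in[M]. \tag{5}
$$

*(b) Define*

$$
s_\phi^2=\min\Big\{\frac\mu2,\ \frac{2\sigma_w}{\sigma}\sqrt{\frac\mu\ell}\Big\},\qquad p_\phi=\frac{p\log9}{\ell}.
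$$

*Then $s_\phi\le s$ and $p_\phi\le p$, so $(s_\phi,p_\phi)$ is again a small-ball pair. If*

$$
N\ge\frac4{p_\phi}\big[n_\phi\log9+\log(1/\delta)\big], \tag{6}
$$

*then with probability at least $1-2\delta$ the bound (1) holds for all $i\in[M]$.*

*Proof:* See Appendix E.

**Remark 1.** Part (b), with the pair from Lemma 1, is the theorem of [1] as clarified in Section I. Condition (6) is weaker than the one in [1], which asks the same of each $N_iT$, with $\delta/M$ in place of $\delta$. If $\sigma_w=\sigma$ and $\mu\ell\le16$, then $s_\phi^2=ps^2/2$. This restores exactly the factor $p/2$ dropped in the proof of [1, Proposition 1].

**Remark 2.** Suppose the clients share their disturbance, input and initial distributions and the bound $b_\phi$, and their parameters lie in a fixed bounded set. The proof of Lemma 1 then gives a pair independent of $M$. For equal $N_i$, the first term of (5) decreases as $1/\sqrt M$, even if no client has enough data to identify its own system.

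**Remark 3.** For a single trajectory, [3, Theorem 2] has leading factor $90\sigma/(ps)$ and a sample-size condition of order $p^{-2}$. Here these are $4\sigma/(\sqrt p\,s)$ and $p^{-1}$. Both results contain the logarithm of a conditioning parameter.

### C. Relation to FNSysId

With one local step per round and step size $\alpha$, the FNSysId algorithm of [1] applies the map

$$
\theta\mapsto\theta+\frac\alpha M\sum_k(x_k^+-\theta\phi_k)\phi_k^\top .
$$

Its fixed points are exactly the pooled minimizers. One can also compute $\hat\theta=\big(\sum_i\hat\theta^{(i)}G^{(i)}\big)G^{-1}$ from the local estimates $\hat\theta^{(i)}$ and local Gram matrices $G^{(i)}$. In neither case do trajectories leave the clients.

## IV. Examples

We now justify the three clarifications in Section I. In each example $n_x=n_u=n_\phi=1$, $T=2$, $x_0=0$ and every $\theta^{(i)*}=0$, so that $x_{t+1}=w_t$ and $\epsilon=0$. The disturbances are uniform on $[-1,1]$, as are the inputs unless stated otherwise. Assumptions 1–5 hold, and we may take $\sigma_w^2=\sigma^2=1/3$ because $\sinh(h)/h\le e^{h^2/6}$.

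### A. The Plain Average Does Not Satisfy (1)

Averaging does not reduce the bias of local estimates, a known obstacle in distributed learning [18]. Let $\phi(x,u)=1+x$, and give each of $M=n^3$ clients $n$ trajectories. Indexing a client's trajectories by $j$, its estimate is

$$
\hat\theta^{(i)}=\frac{\sum_{j=1}^n\big[w_{0j}+(1+w_{0j})w_{1j}\big]}{\sum_{j=1}^n\big[1+(1+w_{0j})^2\big]}\in[-3,3].
$$

The terms containing $w_{1j}$ contribute zero to its mean. Write $w=w_{01}$. The denominator is $D+(1+w)^2\le5n$, with $D>0$ independent of $w$. Pairing $w$ with $-w$ gives

$$
\mathbb E\,\hat\theta^{(i)}=n\,\mathbb E\frac{w}{D+(1+w)^2}
=-n\,\mathbb E\frac{2w^2}{[D+(1+w)^2][D+(1-w)^2]}\le-\frac2{75n}.
$$

By Chebyshev's inequality, the average of the $M$ estimates has error at least $1/(75n)$ with probability tending to one. For fixed $\delta<1/3$ and any fixed pair, the right side of (1) is $O(\sqrt{\log n}/n^2)$. The per-client sample-size condition of [1] holds for large $n$, yet (1) fails.

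### B. Not Every Pair Satisfies (1)

Let $M=1$ and $\phi(x,u)=u$. Let $u_t$ be zero with probability $1-p$, and otherwise uniform on $\{1\le|u|\le\sqrt2\}$. Then (3) holds with $s=1$ and $p_k\equiv p$.

By the central limit theorem, $\sqrt N\hat\theta$ converges in law to a centered normal variable of variance $\sigma_w^2/\mathbb E u_t^2\ge\sigma_w^2/(2p)$. Take $s_\phi=1$ and $\delta=1/4$. The limiting probability of (1) is at most

$$
\Pr\big(|g|\le8\sqrt{2p(2+\log8)}\big),\qquad g\sim\mathcal N(0,1),
$$

which is below $1-3\delta$ for small $p$. This also shows that the factor $p^{-1/2}$ in the first term of (5) is necessary.

### C. A Minimum Sample Size Is Needed

Let $M=N_1=1$ and $\phi(x,u)=u$. For $\eta\in(0,1)$, the event $\{w_0,w_1\ge\frac12,\ 0<u_0,u_1\le\eta\}$ has probability $\eta^2/64$, and on it $\hat\theta\ge1/(2\eta)$. For $\delta=\eta^2/200$ this probability exceeds $3\delta$, while the right side of (1) is $O(\sqrt{\log(1/\eta)})$. So (1) fails for any fixed pair as $\eta\to0$.

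## V. Conclusion

We proved the federated error bound of [1] by listing all samples in one sequence and averaging two scalar exponential inequalities over small balls. Beyond elementary probability and measure theory, the proof uses only the fact that a nonzero analytic function vanishes on a null set. We have not determined the optimal dependence on $\kappa$ in (5) or in its sample-size condition.

## References

[1] O. Tupe, M. Hartman, L. R. Varshney, and S. Prakash, "Federated nonlinear system identification," arXiv:2508.15025, 2025.

[2] N. Musavi, Z. Guo, G. Dullerud, and Y. Li, "Identification of analytic nonlinear dynamical systems with non-asymptotic guarantees," in *Advances in Neural Information Processing Systems*, vol. 37, 2024.

[3] N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, "Finite sample identification of analytic nonlinear systems," arXiv:2608.29908, 2026.

[4] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Proc. 31st Conf. Learning Theory*, 2018.

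[5] I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, "A tutorial on the non-asymptotic theory of system identification," in *Proc. 62nd IEEE Conf. Decision Control*, 2023.

[6] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[7] L. Simpson, K. Baumgärtner, J. Köhler, and M. Diehl, "Finite-sample bounds for multi-output system identification," arXiv:2603.19073, 2026.

[8] J. A. Tropp, "User-friendly tail bounds for matrix martingales," Caltech technical report, 2011.

[9] D. A. McAllester, "Some PAC-Bayesian theorems," *Machine Learning*, vol. 37, 1999.

[10] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007.

[11] R. I. Oliveira, "The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties," arXiv:1312.2903, 2013.

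[12] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[13] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," *J. Machine Learning Research*, vol. 25, 2024.

[14] I. Ziemann, "A vector Bernstein inequality for self-normalized martingales," arXiv:2412.20949, 2024.

[15] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression," arXiv:1712.02747, 2017.

[16] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," arXiv:2108.08198, 2021.

[17] H. Wang, L. F. Toso, and J. Anderson, "FedSysID: A federated approach to sample-efficient system identification," in *Proc. 5th Annu. Learning Dynamics Control Conf.*, 2023.

[18] O. Shamir, N. Srebro, and T. Zhang, "Communication efficient distributed optimization using an approximate Newton-type method," arXiv:1312.7853, 2013.

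[19] B. S. Mityagin, "The zero set of a real analytic function," *Math. Notes*, vol. 107, 2020.

## Appendix

### A. Proof of Lemma 1

We use the classical fact that a real-analytic function on $\mathbb R^d$ that is not identically zero has a Lebesgue null zero set [19].

Fix a client, and let $w,u$ be an independent disturbance and input. Their joint law has a nonzero absolutely continuous part, so no translate of it is concentrated on a null set. For a unit vector $v$, the function $v^\top\phi$ is analytic and not identically zero. Hence

$$
f(m,v):=\mathbb E\min\{1,|v^\top\phi(m+w,u)|\}>0\quad\text{for all }m\in\mathbb R^{n_x}.
$$

By dominated convergence, $f$ is continuous. It therefore has a minimum $2s\in(0,1]$ on the compact set $\{\|m\|\le\|\theta^{(i)*}\|\sqrt{b_\phi},\ \|v\|=1\}$. Since $\min\{1,y\}\le s+\mathbf 1\{y\ge s\}$, on this set

$$
\Pr\big(|v^\top\phi(m+w,u)|\ge s\big)\ge s .
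$$

If sample $k$ is taken at a time $t\ge1$, then given $\mathcal F_{k-1}$ the regressor $\phi_k$ has the law of $\phi(m+w,u)$ with $m=\theta^{(i)*}\phi_{k-1}$. This proves (3). For a semi-continuous initial state, repeat the argument with $m=0$ and $x_0$ in place of $w$. Finally, take the smallest $s$ over these cases and over the clients. At least half of the samples are covered, so $(s,s/2)$ is a small-ball pair. ∎

### B. Proof of Lemma 2

By Tonelli's theorem, $\mathbb E\int_Ke^F\le|K|$. By Markov's inequality, $\int_Ke^F\le|K|/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every $B$,

$$
|B|\exp(\operatorname{avg}_BF)\le\int_Be^F\le|K|/\delta .\qquad∎
$$

### C. Proof of Proposition 1

Fix $z\in S$. By (3), with conditional probability at least $p_k$ we have $\frac4{3s^2}(z^\top\phi_k)^2\ge\frac43\big(\frac78\big)^2>1$. Since $1-e^{-1}>\frac58$,

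$$
\mathbb E\Big[\exp\Big(-\frac4{3s^2}(z^\top\phi_k)^2\Big)\,\Big|\,\mathcal F_{k-1}\Big]\le1-\tfrac58p_k\le e^{-5p_k/8}.
$$

Conditioning successively shows that

$$
F(z)=\tfrac58pN-\frac4{3s^2}z^\top Gz
$$

satisfies $\mathbb E\,e^{F(z)}\le1$. Apply Lemma 2 with $K=S$ and $B=B_v$, and use (4). With probability at least $1-\delta$, every unit vector $v$ satisfies

$$
\tfrac58pN-\frac4{3s^2}\Big(v^\top Gv+\frac{\mu N}{64}\Big)\le L\le\tfrac14pN .
$$

This rearranges to $v^\top Gv\ge\frac{17}{64}\mu N\ge\frac14\mu N$. ∎

### D. Proof of Proposition 2

Put $a=R/(2\sigma^2)$, so that $n_x+L=a^2\sigma^2\mu N/4$. For $y\in\mathbb R^{n_x}$ and $z\in S$, let $h_k=a(z^\top\phi_k)y$ and

$$
F(y,z)=a\,y^\top Pz-\tfrac12a^2\sigma^2\|y\|^2z^\top Gz=\sum_k\Big(h_k^\top w_k-\tfrac12\sigma^2\|h_k\|^2\Big).
$$

The vector $h_k$ and the first $k-1$ summands are $\mathcal F_k$-measurable, and $w_k$ is independent of $\mathcal F_k$. Conditioning successively and using (2) gives $\mathbb E\,e^{F(y,z)}\le1$.

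Apply Lemma 2 with

$$
K=\{\|y\|\le\tfrac53\}\times S,\qquad B=\{\|y-\xi\|\le\tfrac23\}\times B_v .
$$

The first factors have volume ratio $(5/2)^{n_x}\le e^{n_x}$. For a uniform point of $B$, the components $y,z$ are independent with means $\xi,v$, and $\|y\|^2$ has mean at most $1+\frac49$. By (4), with probability at least $1-\delta$, all unit vectors $\xi,v$ satisfy

$$
a\,\xi^\top Pv\le\tfrac{13}{18}a^2\sigma^2\Big(v^\top Gv+\frac{\mu N}{64}\Big)+(n_x+L).
$$

If $v^\top Gv\ge\mu N/4$, each of the two terms on the right is at most $a^2\sigma^2v^\top Gv$, because $\frac{13}{18}\cdot\frac{17}{16}<1$ and by the choice of $a$. Hence $\xi^\top Pv\le2a\sigma^2v^\top Gv=R\,v^\top Gv$. ∎

### E. Proof of Theorem 1

(a) With probability at least $1-2\delta$, the conclusions of both propositions hold. Then $G\succ0$, so $\hat\theta$ is unique. Fix $i$ and put $\Delta=\hat\theta-\theta^{(i)*}$. The normal equations read

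$$
\Delta G=P+\sum_k(\theta_k-\theta^{(i)*})\phi_k\phi_k^\top .
$$

Choose unit vectors with $\xi^\top\Delta=\|\Delta\|v^\top$, and let $q=v^\top Gv\ge\mu N/4$. Multiply by $\xi^\top$ on the left and by $v$ on the right. Assumption 5, Proposition 2 and the Cauchy–Schwarz inequality give

$$
\|\Delta\|\,q\le\xi^\top Pv+\epsilon\sqrt{b_\phi}\sum_k|\phi_k^\top v|\le Rq+\epsilon\sqrt{b_\phi Nq}.
$$

Dividing by $q$ yields $\|\Delta\|\le R+2\epsilon\sqrt{b_\phi/\mu}$, which is (5).

(b) We have $s_\phi^2\le\mu/2\le s^2$. Since $\ell\ge\log9>1$, we also have $p_\phi\le p$, condition (6) implies $N\ge4L/p$, and

$$
n_x+L\le\ell\,\big[n_x+n_\phi+\log(2M/\delta)\big].
$$

The definition of $s_\phi$ and the inequality of arithmetic and geometric means give

$$
4\sigma\sqrt{\frac\ell\mu}\le\frac{8\sigma_w}{s_\phi^2},\qquad
2\sqrt{\frac{b_\phi}\mu}\le\sqrt{\frac{2b_\phi}{s_\phi^2}}\le\frac{b_\phi}{s_\phi^2}+\frac12 .
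$$

Thus (5) implies (1). ∎
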